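# How Sorted Curricula Learn Beyond Their Best Data in Convex Models with Smoothly Varying Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

High-quality data is scarce, and data curricula aim to get more out of a corpus by sorting it. We determine how much any method can get out of a quality-graded corpus in a dimension-free convex model. The model assumes known quality scores, Hessians comparable to one fixed matrix, and an optimum and Hessian that vary smoothly with the score. For quadratic losses, the corpus size needed for excess loss $\varepsilon$ is $\varepsilon^{-1-\max\{A,B\}}$ up to logarithms, where $A$ measures model capacity and $B$ measures the scarcity of good data. When good data is scarce but present, the same law holds with $A=1$ for a non-quadratic class that includes logistic regression. One-pass SGD attains it by training on sorted folds and merging them with signed weights. If $B<A$, the graded corpus has the same minimax rate as a perfect corpus of equal size. Under an analyticity assumption, this can happen even when no sample is close to the target quality. We also identify regimes in which filtering, convex model averaging, shuffled multi-stage training and a constant learning rate each lose a polynomial factor.

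## 1 Introduction

Pretraining corpora come with quality scores, and few documents score highly. The scores can be used to filter or reweight the corpus, to divide training into a few shuffled stages, or to sort individual samples. Luo et al. (2025) found that the benefit of sorting largely disappears under standard learning rate (LR) decay, and returns under moderate decay or model averaging. They illustrated this in a two-dimensional quadratic model where worse samples point to a more biased optimum. With $M$ samples, both remedies reach loss about $M^{-2/3}$ there.

That model does not settle whether a curriculum is needed, since averaging the best $M^{2/3}$ samples and discarding the rest gives the same rate. Nor does it say whether the rate can be improved. Later theory optimizes schedules for two sources that share one optimum (Zhu et al., 2026; Wen et al., 2026), so it does not address biased data.

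We therefore ask: *How much is a quality-graded corpus worth, and which combination of data order, LR schedule and model merging recovers that value?*

**Our Contributions.** We answer this question in the convex model of Section 2, which allows any dimension, arbitrarily flat directions, and non-commuting Hessians. In this model, perfect data requires $\varepsilon^{-1-A}$ samples for loss $\varepsilon$. Filtering or reweighting a graded corpus pays a further factor of at least about $\varepsilon^{-B}$. We show that a curriculum pays only the larger of the two exponents, and that no estimator has a better exponent (Theorems 3.1 and 3.2). Values $A<1$ require quadratic losses.

The recipe runs sorted folds at several paces and extrapolates to pace zero, which corresponds to training on perfect data. The main technical result is that the output of a noiseless sorted fold is smooth in its pace, *uniformly in the training time and the dimension*.

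We then compare with existing recipes (Theorem 4.1). Table 1 covers quadratic losses with $\beta$ derivatives in the defect (the distance from perfect quality), when a fraction $h^\kappa$ of the corpus has defect at most $h$. Here $B=\kappa/(2\beta)$.

| Method (defined in Sections 3 and 4) | Exponent $x$ in the corpus size $\varepsilon^{-x}$ |
|---|---|
| Filtering or static reweighting | $\ge 1+A+B$ |
| A bounded number of shuffled stages ($\kappa\ge1$) | $\ge 1+A+1/4$ |
| Full sort, constant LR, convex averaging ($\kappa<2$) | $\ge 1+A+(1-A)\kappa/2$ |
| Best score-based order, LRs in $[0,1]$, convex averaging | $=1+\max\{A,\kappa/2\}$ |
| **Sorted folds with signed merging** | $=1+\max\{A,B\}$ |
| Best estimator of any kind | $=1+\max\{A,B\}$ |

*Table 1: Worst-case exponents, ignoring logarithms.*

## 2 A Convex Model of Graded Data

**Problem Setup.** Each sample has a known *defect* $q\in[0,1]$, with $q=0$ denoting perfect quality. Samples are independent. A sample of defect $q$ provides an unbiased stochastic gradient of a convex loss $F_q$ on $\mathbb R^d$, which has a minimizer $\theta(q)$. We write $\theta^*=\theta(0)$ and measure
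$$\mathcal L(w)=F_0(w)-F_0(\theta^*).$$
The corpus has $M$ samples, and the $i$-th defect $q_i$ is the $i/M$-quantile of a distribution $\nu$. Write $\|v\|_H=\|H^{1/2}v\|$.

**Assumption 2.1.** There are $\Lambda\ge2$, $A\in[0,1]$ and a matrix $0\preceq H\preceq I$, with orthonormal eigenvectors $\phi_i$ and eigenvalues $\lambda_i$, such that:

1. *Curvature.* $0\preceq\nabla^2F_q\preceq\Lambda I$ everywhere. For $\|w\|\le12$, we have $\nabla^2F_q(w)=H^{1/2}S(q,w)H^{1/2}$ with $\Lambda^{-1}I\preceq S\preceq\Lambda I$.
2. *Noise.* The stochastic gradient at $w$ has covariance at most $\Lambda(1+\|w\|^2)H$.
3. *Capacity.* $\sum_i\min\{1,T\lambda_i\}\le\Lambda T^A$ for all $T\ge1$. Unless all $F_q$ are quadratic, we take $A=1$, and the condition reads $\operatorname{tr}H\le\Lambda$.

For quadratic losses, bounded dimension gives $A=0$, and $\lambda_i=i^{-a}$ with $a>1$ gives $A=1/a$. We consider two regimes.

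**Good Data Is Scarce.** Here $\nu([0,h])=h^\kappa$ for some $\kappa>0$. For an integer $\beta\ge1$, both $\theta$ and $S$ are $C^\beta$. We assume $\|\theta^{(i)}\|\le1$ for $0\le i\le\beta$, and that the derivatives of $S$ up to order $\beta$ have operator norm at most $\Lambda$. Set
$$B=\frac{\kappa}{2\beta}.$$

**Good Data Is Missing.** Here $\nu$ is uniform on $[q_0,1]$ with $0<q_0<1$, and the losses are quadratic, so $S=S(q)$. Let $\chi$ be the increasing affine map from $[q_0,1]$ onto $[-1,1]$. Put $r=(1+\sqrt{q_0})/(1-\sqrt{q_0})$, so that $|\chi(0)|=(r+r^{-1})/2$.

Fix $\rho>r$. Let $\Omega\subset\mathbb C$ be the preimage under $\chi$ of the open ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. This set is convex and contains $[0,1]$. We assume that $\theta$ and $S$ extend holomorphically to $\Omega$, with $\|\theta\|,\|\theta'\|\le1$, $\|S\|\le\Lambda$ and $\operatorname{Re}\langle v,Sv\rangle\ge\|v\|^2/\Lambda$. Set
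$$B=\frac{\log r}{\log(\rho/r)}.$$

**Examples.** Up to scaling and an index shift, the model of Luo et al. is the scarce regime with $H=I_2$, $\theta(q)=(q,0)$, $A=0$ and $\kappa=1$.

More generally, take features with $\|x\|\le1$. Suppose their law at defect $q$ has density $p(q,x)$ relative to the perfect law, where $p$ is bounded above and away from zero and has bounded $q$-derivatives. Let the labels follow a logistic model, or a linear model with bounded noise variance, with parameter $\theta(q)$. The Hessian is $\mathbb E_0[p(q,x)\psi(\langle w,x\rangle)xx^\top]$, where $\psi$ is the derivative of the sigmoid or $\psi=1$. Assumption 2.1 and the derivative bounds on $S$ then hold with $H=\mathbb E_0[xx^\top]$.

**Conventions.** A method *reaches $\varepsilon$* if $\mathbb E\mathcal L\le\varepsilon$ on every admissible instance, in every dimension. The symbols $\lesssim$, $\gtrsim$ and $C$ hide constants that depend only on the parameters named in the assumptions. They never depend on $d$, $M$, $\varepsilon$ or the training time.

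## 3 Extrapolating Sorted Folds Attains the Minimax Rate

### 3.1 Curriculum Extrapolation

**Sorted Folds.** A *fold* with pace $c$, width $\gamma$, length $n$ and training time $T$ takes $n$ SGD steps with LR $\eta=T/n$. Step $t$ uses a fresh sample whose defect lies in the cell
$$(cu_t,\;cu_{t-1}],\qquad u_t=1-\gamma t/n .$$
Quality thus improves monotonically within a fold. Pace zero would correspond to perfect data throughout.

**Merge Rules.** Given a tolerance $b\in(0,1]$, we use $K$ paces $c_k$ and weights $a_k$ that sum to one.

- In the scarce regime, $K=\beta$, $c_k=(k/\beta)\,b^{1/\beta}$, $a_k=(-1)^{k-1}\binom\beta k$ and $\gamma=1/8$.
- In the missing regime, $K=\lceil\log(2/b)/\log(\rho/r)\rceil$ and $\chi(c_k)=\cos\frac{(2k-1)\pi}{2K}$. The $a_k$ are the Lagrange weights for evaluating at $0$ from these nodes. The width is $\gamma=(1-q_0)/(4K^2)$, which keeps all cells inside $[q_0,1]$.

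**The Recipe.** Let $\varepsilon=2^{-J}$ and $\zeta=\min\{\frac12,\frac{|A-B|}{2+2B}\}$. Define error budgets
$$\pi_j=\begin{cases}2^{-\zeta(J-j)}&A>B,\\ 2^{-\zeta j}&A<B,\\ 1/(J+1)&A=B.\end{cases}$$
Start from $w^{(J+1)}=0$. For rounds $j=J,J-1,\dots,0$:

1. Set $T_j=2^j$ and $b_j=(\varepsilon\pi_jT_j)^{1/2}$, and take the merge rule with tolerance $b_j$.
2. Set $n_j=\lceil C_0\|a\|_1^2\,T_j^A/(\varepsilon\pi_j)\rceil$, where $C_0$ is a large constant.
3. From $w^{(j+1)}$, run one fold at each pace $c_k$, with length $n_j$ and training time $T_j$. Call the results $W_k$.
4. Set $w^{(j)}=\Pi\big(\sum_ka_kW_k\big)$, where $\Pi$ projects onto the ball of radius $4$.

The output is $w^{(0)}$. The recipe needs the parameters in the assumptions, but not $H$.

### 3.2 Graded Data Can Match Perfect Data

**Theorem 3.1.** *Under Assumption 2.1, in either regime, and for $\varepsilon\le1/2$, curriculum extrapolation with a suitable $J$ reaches $\varepsilon$ whenever*
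$$M\ge C\,\varepsilon^{-1-\max\{A,B\}}\log^p(1/\varepsilon).$$
*Each sample is used at most once. We may take $p=0$ if $B<A$, and also in the scarce regime if $B>A$. Otherwise $p=B+5$ suffices. For quadratic losses, the projection can be omitted.*

**Theorem 3.2.** *In either regime and for small $\varepsilon$, every estimator that reaches $\varepsilon$ needs*
$$M\gtrsim\varepsilon^{-1-A}\qquad\text{and}\qquad M\gtrsim\varepsilon^{-1-B}/\ell_\varepsilon .$$
*Here $\ell_\varepsilon=1$ in the scarce regime and $\ell_\varepsilon=\log^{2B}(1/\varepsilon)$ in the missing regime. The first bound holds even if all $M$ samples are perfect.*

When $B<A$, the shortage of good data therefore costs only a constant factor in the minimax rate. For example, take $\lambda_i=i^{-2}$, $q_0=0.01$ and $\rho=2$. Then $B<0.41<A=1/2$, and the recipe attains the perfect-data rate although every sample has defect at least $0.01$.

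In the model of Luo et al., $\beta=1$ recovers $M^{-2/3}$, and a general $\beta$ gives $M^{-2\beta/(2\beta+1)}$.

**Missing Data with Non-Quadratic Losses.** The perfect-data rate also survives a small enough quality gap for analytic convex losses. This covers the logistic example when $\theta$ and $p$ have bounded holomorphic extensions near $q=0$.

**Theorem 3.3.** *Suppose Assumption 2.1 holds with $A=1$, and $\theta,S$ have the scarce-regime smoothness with $\beta=1$. Suppose they also extend holomorphically, with norm at most $\Lambda$, to $|q|<s_0$ and to complex $w$ within $s_0$ of the real ball of radius $12$. Then there is $q_*=q_*(\Lambda,s_0)>0$ such that the following holds. If $\nu$ is uniform on $[q_0,1]$ with $0<q_0\le q_*$, then curriculum extrapolation with a suitable merge rule reaches $\varepsilon\le1/2$ whenever $M\ge C\varepsilon^{-2}$.*

**Why the Exponents Do Not Add.** A parameter error $\delta$ that is followed by training time $T$ costs about $\|\delta\|^2/T$ in loss. Early rounds need many samples to learn the flat directions, but they tolerate a large bias and can draw on ordinary data. Late rounds need a small bias, but they move only the few sharp directions. No round pays for high capacity and high quality together.

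## 4 Standard Recipes Lose a Polynomial Factor

The lower bounds mostly use *Gaussian instances*. In these, $S=I$, a sample is $z_i=\theta(q_i)+H^{-1/2}\xi_i$ with $\xi_i\sim\mathcal N(0,I)$, and its gradient is $H(w-z_i)$. All SGD runs below start at $0$. Orders, LRs and averaging weights may depend on the defects, but not on the contents of the samples or on the instance.

**Filtering + Any LR Schedule.** A method is *static* if, on Gaussian instances, it outputs $\sum_i\Gamma_iz_i$ with $\mathbb E\Gamma_i=p_i\Gamma$ for scalars $p_i$ and one matrix $\Gamma$. The random matrices $\Gamma_i$ may depend on $H$, but are independent of $\theta$ and the noise. This includes SGD on a uniformly shuffled subset, with any LR schedule and any linear checkpoint merge. It also includes weighted ridge regression, even with negative weights.

**Any Order + Convex Averaging.** A *positive recipe* takes SGD steps with LRs in $[0,1]$ and forms convex combinations of checkpoints. It may branch, randomize, and reuse samples.

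**Shuffled Stages + Any LR Schedule.** An *$N$-stage recipe* models multi-stage training. Stage $k$ has $n_k$ steps. Each step uses a fresh sample whose defect is drawn independently from a mixture $\mu_k$, subject to the supply constraint $\sum_kn_k\mu_k\le M\nu$. The LRs in $[0,1]$ and the final convex averaging weights are deterministic.

**Ascending Order + Constant LR.** *Curriculum model averaging* (CMA; Luo et al., 2025), taken here with SGD and no warmup, makes one pass over the sorted corpus with a constant LR in $(0,1]$. It returns a fixed convex combination of checkpoints.

**Theorem 4.1.** *Let the losses be quadratic and $\varepsilon$ be small. The following hold for methods that reach $\varepsilon$.*

*(a) In either regime, a static method needs $M\gtrsim\varepsilon^{-1-A-B}/\ell_\varepsilon$.*

*(b) In the scarce regime, a positive recipe needs $M\gtrsim\varepsilon^{-1-\kappa/2}$, whatever $\beta$ is. In the missing regime, no positive recipe reaches $\varepsilon$ for any $M$.*

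*(c) In the scarce regime with $\kappa\ge1$, an $N$-stage recipe needs $NM\gtrsim\varepsilon^{-5/4-A}$.*

*(d) In the scarce regime with $\kappa<2$, CMA needs $M\gtrsim\varepsilon^{-1-A-(1-A)\kappa/2}$.*

**The Limit of Convex Averaging.** With $\beta=1$, each round of our recipe has one fold and nothing is merged. Since $b_{j-1}\le2^{-1/4}b_j<\frac78b_j$, the whole stream is sorted. Without the projection, this is last-iterate SGD on a sorted subsample with a piecewise constant LR. Theorems 3.1, 3.2 and 4.1(b) therefore give the exact exponent $1+\max\{A,\kappa/2\}$ for positive recipes. By (d), CMA misses this exponent whenever $0<A<1$ and $\kappa<2$.

**Instance-Level Sorting Matters.** Take $\kappa=1$ and $A>1/2$. One sorted pass needs $O(\varepsilon^{-1-A})$ samples, while by (c), matching it takes $\Omega(\varepsilon^{-1/4})$ shuffled stages. When the Hessian varies with quality, the optimum of a shuffled mixture can lie far from the path $\theta(q)$ in flat directions. The good data is too scarce to repair this later.

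## 5 Conclusion

In a convex model with smoothly varying quality, we determined the minimax value of a graded corpus up to logarithms, and attained it by designing the order, the LR schedule and the merge weights together. The results assume calibrated scores and known smoothness parameters, and they do not cover Adam or non-convex networks. For non-quadratic losses, rates with $A<1$ remain open.

## A Related Work

**Curriculum Learning.** Our model extends that of Luo et al. (2025). Sorted folds appear in Dai et al. (2025), where they are run consecutively. Song et al. (2015) and Zhu et al. (2026) treat quality as a noise level. In the latter, a fixed fraction of cleaner data changes the constants but not the scaling exponent. Wen et al. (2026) optimize a two-source schedule for a given LR, with commuting Hessians and a common optimum. Xu and Tewari (2022) and Cohen et al. (2024) study the statistical problem of choosing among source tasks. We treat a continuum of biased sources and compare SGD with all estimators.

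**Learning Rate Schedules and Multilevel Methods.** The exponent $1+A$ is classical (Caponnetto and De Vito, 2007). Li et al. (2026) attain it with the last iterate on homogeneous data with a power-law spectrum. Replacing a sum of exponents by a maximum is the principle behind multilevel methods (Bornemann and Deuflhard, 1996; Giles, 2008; Jin et al., 2023), and Lemaire and Pagès (2017) combine it with extrapolation. We show that a data curriculum realizes this principle without coupled samples or spectral projections.

**Model Extrapolation.** For a scalar parameter, the exponent $1+B$ is known from local polynomial regression (Stone, 1980) and analytic extrapolation (Demanet and Townsend, 2019). Our merge weights and scalar hard functions follow those classical constructions. Richardson extrapolation has been applied to step sizes and regularization (Dieuleveut et al., 2020; Bach, 2021), and Zheng et al. (2024) extrapolate language model checkpoints empirically. We extrapolate in the pace of a curriculum, which requires regularity bounds that hold without strong convexity.

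## B Proofs in Section 3

The upper bound has four steps:

1. Errors made in early rounds are discounted (Lemma B.1).
2. Linearized training satisfies a time-uniform energy bound (Lemma B.2).
3. A fold stays close to its noiseless version (Lemma B.3).
4. Merged noiseless folds imitate training on perfect data (Lemma B.4).

Throughout, $\eta\le1/(4\Lambda^3)$. In particular, every map $w\mapsto w-\eta\nabla F_q(w)$ is nonexpansive.

**Lemma B.1.** *Let $w^{(J+1)}=0$. For $j=J,\dots,0$, let $z^{(j)}$ be the result of gradient descent on $F_0$ from $w^{(j+1)}$ for training time $2^j$, and let $w^{(j)}=\Pi(z^{(j)}+\delta_j)$. Then*
$$\mathcal L(w^{(0)})\le\Lambda\,(2^{-J}+4D),\qquad D=\sum_{j=0}^J2^{-j}\|\delta_j\|^2 .$$
*The same bound holds without $\Pi$.*

*Proof.* For any $u$, a gradient step $x\mapsto x^+$ decreases $\mathcal L$ and satisfies $2\eta(\mathcal L(x^+)-\mathcal L(u))\le\|x-u\|^2-\|x^+-u\|^2$. Summing over round $j$ gives
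$$2^{j+1}\big(\mathcal L(z^{(j)})-\mathcal L(u)\big)\le\|w^{(j+1)}-u\|^2-\|z^{(j)}-u\|^2. \tag{1}$$
Put $z^{(J+1)}=\theta^*$, and define
$$X_j=2^{1-j}\|w^{(j)}-z^{(j)}\|^2,\qquad Y_j=2^{-j}\|z^{(j)}-z^{(j+1)}\|^2 .$$
Taking $u=z^{(j+1)}$ in (1) and telescoping,
$$2\mathcal L(z^{(0)})\le\sum_{j=0}^J(X_{j+1}-Y_j). \tag{2}$$

Taking $u=\theta^*$ gives $\|z^{(j)}-\theta^*\|\le\|w^{(j+1)}-\theta^*\|$, and hence $\|z^{(j)}\|^2\le16+2\|z^{(j)}-w^{(j+1)}\|$. So $z^{(j)}$ is within $\frac14\|z^{(j)}-w^{(j+1)}\|$ of the ball, and
$$\|w^{(j)}-z^{(j)}\|\le\|\delta_j\|+\tfrac14\|z^{(j)}-w^{(j+1)}\| .$$
This inequality is trivial without $\Pi$. Squaring it gives $X_j\le4\cdot2^{-j}\|\delta_j\|^2+\frac12(Y_j+X_{j+1})$. Summing over $j$,
$$2X_0+\sum_{j=0}^J(X_{j+1}-Y_j)\le8D+2X_{J+1}.$$
With (2) and $X_{J+1}\le2^{-J}$, we get $\mathcal L(z^{(0)})+X_0\le4D+2^{-J}$. Finally, smoothness gives $\mathcal L(w^{(0)})\le2\mathcal L(z^{(0)})+\Lambda X_0/2$. ∎

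The next lemma is a discrete form of the standard energy estimate for parabolic equations. For a sequence $v$ in $\mathbb C^d$, define
$$\mathcal E_m(v)^2=\max_{0\le t\le m}\|v_t\|^2+\eta\sum_{t=0}^m\|v_t\|_H^2 .$$

**Lemma B.2.** *Suppose $\|S_t\|\le\Lambda$, $\operatorname{Re}\langle y,S_ty\rangle\ge\|y\|^2/\Lambda$ for all $y$, and*
$$v_t=(I-\eta H^{1/2}S_tH^{1/2})v_{t-1}+\eta H^{1/2}f_t+g_t .$$
*Then*
$$\mathcal E_m(v)\lesssim\|v_0\|+\Big(\eta\sum_{t=1}^m\|f_t\|^2\Big)^{1/2}+\sum_{t=1}^m\|g_t\| .$$

*Proof.* Let $y=H^{1/2}v_{t-1}$. Since $H\preceq I$,
$$
\begin{aligned}
\|v_t-g_t\|^2&\le\|v_{t-1}\|^2-\tfrac{2\eta}\Lambda\|y\|^2+2\eta\|y\|\|f_t\|+2\eta^2\big(\Lambda^2\|y\|^2+\|f_t\|^2\big)\\
&\le\|v_{t-1}\|^2-\tfrac\eta\Lambda\|y\|^2+3\Lambda\eta\|f_t\|^2 .
\end{aligned}
$$
Also $\|v_t\|^2\le\|v_t-g_t\|^2+2V\|g_t\|$, where $V=\max_{t\le m}\|v_t\|$. Sum these inequalities up to each time $t\le m$, and use $2V\sum\|g_t\|\le V^2/2+2(\sum\|g_t\|)^2$. This bounds $V^2$, and then $\eta\sum_{t<m}\|v_t\|_H^2$. The remaining term $\eta\|v_m\|_H^2$ is at most $V^2$. ∎

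**The Noiseless Fold.** Fix $\gamma$, $n$, $T\ge1$ and a starting point with $\|w\|\le4$. Let
$$x_0=w,\qquad x_t=x_{t-1}-\eta\nabla F_{cu_t}(x_{t-1}),\qquad\Phi(c)=x_n .$$
Then $\Phi(0)$ is gradient descent on $F_0$ for training time $T$.

Put $G(q,e)=\nabla F_q(\theta(q)+e)$. Since $G(q,0)=0$, for $\|e\|\le11$ we have
$$G(q,e)=H^{1/2}\bar S(q,e)H^{1/2}e,\qquad \bar S(q,e)=\int_0^1S(q,\theta(q)+se)\,ds. \tag{3}$$
In the scarce regime, $\bar S$ has bounded derivatives up to order $\beta$. In the missing regime, $\bar S=S(q)$ has a bounded derivative on $[0,1]$ by Cauchy's estimate.

Set $u_{n+1}=0$ and $e_t=x_t-\theta(cu_{t+1})$. Then $\Phi(c)=\theta^*+e_n$, and
$$e_0=w-\theta(cu_1),\qquad e_t=e_{t-1}-\eta G(cu_t,e_{t-1})+\theta(cu_t)-\theta(cu_{t+1}). \tag{4}$$
Because $u_t$ is monotone, the increments of $\theta$ in (4) have total norm at most $1$, however long the fold is. This is where sorting enters the proof. Nonexpansiveness now gives $\|e_t\|\le6$ and $\|x_t\|\le7$.

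**Lemma B.3.** *If $\eta T^A$ is below a small constant, the result $W$ of a fold with pace $c$ satisfies $\mathbb E\|W-\Phi(c)\|^2\lesssim\eta T^A$.*

*Proof.* Let $q_{(t)}$ be the defect used at step $t$, and let $y_t$ be the gradient descent iterates on the losses $F_{q_{(t)}}$, started at $w$. By (3), $\nabla F_q(x)=G(q,x-\theta(q))$ is $O(1)$-Lipschitz in $q$ for $\|x\|\le7$. Since $|q_{(t)}-cu_t|\le1/n$, nonexpansiveness gives $\|y_t-x_t\|\lesssim\eta$.

Let $\Delta_t$ be the SGD iterate minus $y_t$, and let $Z=\max_t\mathbb E\|\Delta_t\|^2$, which is finite. The gradient noises $\xi_t$ are martingale differences with $\mathbb E\,\xi_t\xi_t^\top\preceq C(1+Z)H$. It suffices to prove
$$Z\lesssim\eta T^A(1+Z), \tag{5}$$
because the term in $Z$ on the right can then be absorbed.

If $A=1$, nonexpansiveness gives $\mathbb E\|\Delta_t\|^2\le\mathbb E\|\Delta_{t-1}\|^2+C\eta^2(1+Z)\operatorname{tr}H$. Summing proves (5).

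Otherwise the losses are quadratic. Write $H_t=\nabla^2F_{q_{(t)}}$, fix $m\le n$, and let $U_t=(I-\eta H_m)\cdots(I-\eta H_{t+1})$. Then $\Delta_m=-\eta\sum_{t\le m}U_t\xi_t$, so
$$\mathbb E\|\Delta_m\|^2\lesssim(1+Z)\,\eta\sum_i\Big(\eta\sum_{t\le m}\|U_t^\top\phi_i\|_H^2\Big).$$
The sequence $v_s=U_{m-s}^\top\phi_i$ obeys Lemma B.2 with $f=g=0$, so the bracket is $O(1)$. The sequence $v_s-\phi_i$ obeys it with zero initial value, $g=0$ and $\|f_s\|^2\le\Lambda^2\lambda_i$, so the bracket is also $O(T\lambda_i)$. The capacity condition now gives (5). ∎

**Lemma B.4.** *The merge rule with tolerance $b$ satisfies $\|\sum_ka_k\Phi(c_k)-\Phi(0)\|\lesssim b$. Moreover, $\|a\|_1\lesssim1$ in the scarce regime and $\|a\|_1\lesssim b^{-B}$ in the missing regime.*

*Proof in the scarce regime.* Let $P$ be the Taylor polynomial of $\theta$ at $0$ of degree $\beta-1$. Define $\tilde e_t(c)$ by (4), with $P$ replacing each explicit occurrence of $\theta$ and with $G$ unchanged. Nonexpansiveness and the monotonicity of $u_t$ give
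$$\|e_n-\tilde e_n\|\le2\int_0^c\|\theta'-P'\|\le2c^\beta. \tag{6}$$
They also give $\|\tilde e_t\|\le10$, since $\|P\|,\|P'\|\le3$ on $[0,1]$. Thus (3) applies along $\tilde e$.

We claim that, uniformly in $c\in[0,1]$,
$$\mathcal E_n(\partial_c^m\tilde e)\lesssim1\qquad(0\le m\le\beta). \tag{7}$$
For $m=0$, this is Lemma B.2 with $S_t=\bar S(cu_t,\tilde e_{t-1})$ and $f=0$.

For $m\ge1$, assume (7) at all lower orders, and differentiate $G(cu_t,\tilde e_{t-1})$ a total of $m$ times using (3). The terms containing $\partial_c^m\tilde e_{t-1}$ add up to
$$D_eG\;\partial_c^m\tilde e_{t-1}=H^{1/2}S\big(cu_t,\theta(cu_t)+\tilde e_{t-1}\big)H^{1/2}\,\partial_c^m\tilde e_{t-1}.$$
Each of the $O(1)$ other terms has the form $H^{1/2}QH^{1/2}\partial_c^i\tilde e_{t-1}$ with $i<m$. Here $Q$ is a derivative of $\bar S$ applied to copies of $u_t$ and to derivatives of $\tilde e_{t-1}$ of order below $m$. By the induction hypothesis, $\|Q\|\lesssim1$. These terms therefore contribute $\eta H^{1/2}f_t$ to the recursion, with
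$$\eta\sum_t\|f_t\|^2\lesssim\sum_{i<m}\eta\sum_t\|\partial_c^i\tilde e_{t-1}\|_H^2\lesssim1 .$$
The additive terms $g_t$ are increments of the $O(1)$-Lipschitz function $u\mapsto u^mP^{(m)}(cu)$ along a monotone sequence, so $\sum\|g_t\|\lesssim1$. The initial value is also $O(1)$. Lemma B.2 proves (7).

Up to sign, $\sum_ka_k\tilde e_n(c_k)-\tilde e_n(0)$ is the $\beta$-th finite difference of $\tilde e_n$ with spacing $b^{1/\beta}/\beta$. By (7) it is $O(b)$. By (6), replacing $\tilde e_n$ with $e_n$ changes it by $O(b)$.

*Proof in the missing regime.* Since $\Omega$ is convex and contains $0$, the recursion (4) defines a holomorphic function $\Phi$ on $\Omega$. Lemma B.2, with $S_t=S(cu_t)$, $f=0$ and $\sum\|g_t\|\le|c|$, gives $\sup_\Omega\|\Phi\|\lesssim1$.

Let $\mathsf T_m$ denote the Chebyshev polynomials. A function that is holomorphic and bounded by $V$ in the ellipse of parameter $\rho$ has $m$-th Chebyshev coefficient at most $2V\rho^{-m}$ (Trefethen, 2013, Theorem 8.1). Applying this to linear functionals of $\Phi$ gives $\Phi=\sum_m\psi_m\mathsf T_m\circ\chi$ on $\Omega$, with $\|\psi_m\|\lesssim\rho^{-m}$.

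By discrete orthogonality,
$$a_k=\frac1K\Big(1+2\sum_{m=1}^{K-1}\mathsf T_m(\chi(c_k))\,\mathsf T_m(\chi(0))\Big).$$
As $|\mathsf T_m(\chi(0))|\le r^m$, we get $\|a\|_1\lesssim r^K\lesssim b^{-B}$. The rule is exact in degrees below $K$, so its error is at most
$$C\sum_{m\ge K}\rho^{-m}(r^m+\|a\|_1)\lesssim(r/\rho)^K\le b.\qquad∎$$

**Proof of Theorem 3.1.** It suffices to obtain loss $O(\varepsilon)$ for $\varepsilon=2^{-J}$, since $J$ can then be increased by a constant.

*Loss.* In round $j$, the LR $\eta_j=T_j/n_j$ satisfies
$$\eta_jT_j^A\le\frac{b_j^2}{C_0\|a\|_1^2}\le\frac1{C_0}.$$
So all the lemmas apply when $C_0$ is large. Condition on $w^{(j+1)}$ and put $\delta_j=\sum_ka_kW_k-\Phi(0)$. Lemmas B.3 and B.4 with Minkowski's inequality give $\mathbb E\|\delta_j\|^2\lesssim b_j^2$. Lemma B.1 then gives
$$\mathbb E\mathcal L(w^{(0)})\lesssim\varepsilon+\varepsilon\sum_j\pi_j\lesssim\varepsilon .$$

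*Fresh samples.* Let $m_{jk}$ be the smallest $\nu$-mass of a cell in fold $k$ of round $j$, and suppose $M\ge2\sum_{j,k}1/m_{jk}$. Every cell of that fold then contains at least $Mm_{jk}/2$ samples.

Let each training step spread one unit of mass evenly over the samples in its cell. A sample lies in at most one cell per fold, so it receives at most $\sum_{j,k}2/(Mm_{jk})\le1$. This verifies Hall's condition, and the steps can be assigned distinct samples using the defects alone.

*Corpus size.* Let $K_j$ be the number of folds in round $j$. In the scarce regime $m_{jk}\gtrsim b_j^{2B}/n_j$, and in the missing regime $m_{jk}\gtrsim1/(K_j^2n_j)$. With the bounds on $\|a\|_1$, both regimes give
$$\sum_{j,k}\frac1{m_{jk}}\lesssim\sum_{j=0}^JK_j^3\,b_j^{-2B}\,\frac{T_j^A}{\varepsilon\pi_j}=\sum_{j=0}^JK_j^3\,(\varepsilon\pi_j)^{-1-B}\,2^{j(A-B)} .$$
We have $K_j=\beta$ in the scarce regime and $K_j\lesssim J$ in the missing regime. There are three cases.

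- If $A>B$, put $i=J-j$. Then $K_j\lesssim1+i$, and the summand is $O\big((1+i)^3\,2^{-i(A-B)/2}\varepsilon^{-1-A}\big)$.
- If $A<B$, the summand is at most $K_j^3\,2^{-j(B-A)/2}\varepsilon^{-1-B}$.
- If $A=B$, the sum is $O(J^{B+5}\varepsilon^{-1-A})$.

This gives the stated corpus size.

*Omitting the projection.* For quadratic losses, $S$ does not depend on $w$, so (3) holds everywhere and the noiseless recursions are affine in $w$. The proofs of Lemmas B.3 and B.4 then apply to every starting point, with the bounds multiplied by $O(1+\|w\|^2)$ and $O(1+\|w\|)$ respectively.

Hence $R_j=1+(\mathbb E\|w^{(j)}-\theta^*\|^2)^{1/2}$ satisfies $R_j\le(1+Cb_j)R_{j+1}$. Since $b_j^2\le2^{j-J}$, all $R_j$ are $O(1)$. So $\mathbb E\|\delta_j\|^2\lesssim b_j^2$ still holds, and Lemma B.1 applies. ∎

**Proof of Theorem 3.2.** We use Gaussian instances with
$$H_\lambda=\operatorname{diag}(1,\lambda I_m),\qquad m=\lfloor\lambda^{-A}\rfloor,\qquad 0<\lambda\le1 .$$
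They satisfy the capacity condition, because $1+m\min\{1,T\lambda\}\le2T^A$. We call the last $m$ coordinates *flat*. Unless stated otherwise, $\lambda=16\varepsilon$.

We use Le Cam's two-point bound. If two hypotheses with parameter values $\pm\tau$ have KL divergence at most $1/2$, then every estimator has average squared error at least $\tau^2/4$.

*Capacity.* Let $\theta$ be constant in $q$, with first coordinate $0$ and independent uniform values $\pm m^{-1/2}$ in the flat coordinates. Each flat coordinate is a two-point problem with divergence $2M\lambda/m$. If this is at most $1/2$, the average loss is at least $\lambda/8>\varepsilon$. Hence $M\gtrsim m/\lambda\gtrsim\varepsilon^{-1-A}$, whatever the defects are.

*Scarcity.* Let $\tau=4\sqrt\varepsilon$. We construct a function $f$ such that both $\theta=\pm f\phi_1$ are admissible and
$$f(0)=\tau,\qquad\sum_if(q_i)^2\lesssim M\varepsilon^{1+B}\ell_\varepsilon. \tag{8}$$

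In the scarce regime, take $f(q)=\tau(1-q/h)_+^{\beta+1}$ with $h^\beta=(\beta+1)!\,\tau$. It is nonzero on at most $Mh^\kappa\lesssim M\varepsilon^B$ samples.

In the missing regime, take $f=\tau\,\mathsf T_k(\chi(q))/\mathsf T_k(\chi(0))$. Since $|\mathsf T_k(\chi(0))|\ge r^k/2$, we have $|f|,|f'|\lesssim\tau k(\rho/r)^k$ on $\Omega$. Choose the largest $k$ with $(\rho/r)^k\le1/(C\tau\log(1/\tau))$. For large $C$, this $f$ is admissible. On $[q_0,1]$ it satisfies $|f|\le2\tau r^{-k}\lesssim\tau(\tau\log(1/\tau))^B$.

The two instances have divergence $2\sum_if(q_i)^2$. If this is at most $1/2$, the average loss is at least $\tau^2/8>\varepsilon$. So (8) gives $M\gtrsim\varepsilon^{-1-B}/\ell_\varepsilon$. ∎

**Proof of Theorem 3.3.** We first show that $\Phi$ is holomorphic and $O(1)$ on a disc $|c|<c_*\le1$, where $c_*$ depends only on $\Lambda$ and $s_0$.

By Cauchy's estimates, there is $s_1>0$ such that $\theta'$ and the first two derivatives of $\bar S$ are bounded for $|q|<s_1$ and $e$ within $s_1$ of the real ball of radius $6$. Extend $G$ to this set by (3).

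Let $e^0_t$ solve (4) at $c=0$. Lemma B.2 gives $\mathcal E_n(e^0)\lesssim1$. For $|c|<s_1$ and $\|v\|<s_1$, write $e^0=e^0_{t-1}$ and $q=cu_t$. Then
$$G(q,e^0+v)-G(0,e^0)=H^{1/2}S(0,\theta^*+e^0)H^{1/2}v+H^{1/2}f,$$
where
$$f=\big(\bar S(q,e^0+v)-\bar S(0,e^0)-D_e\bar S(0,e^0)[v]\big)H^{1/2}e^0+\big(\bar S(q,e^0+v)-\bar S(0,e^0)\big)H^{1/2}v .$$
Consequently,
$$\|f\|\lesssim(|c|+\|v\|^2)\|e^0\|_H+(|c|+\|v\|)\|v\|_H .$$

Now put $v_t=e_t(c)-e_t^0$ and $E_t=\mathcal E_t(v)$. Then $E_0\le C|c|$, and the increments of $\theta$ have total norm $O(|c|)$. As long as $E_{t-1}<s_1$, Lemma B.2 gives
$$E_t\le C\big(|c|+|c|E_{t-1}+E_{t-1}^2\big).$$
For small $c_*$, induction yields $E_t\le2C|c|<s_1$ for all $t$. Every step of (4) thus stays in the domain of holomorphy, which proves the claim.

Put $h=c_*/2$ and $q_*=h/36$. Use the Chebyshev merge rule on $[q_0,h]$, with $\rho=2$ and $\gamma=(h-q_0)/(4K^2)$. Its ellipse lies in $|c|\le9h/8<c_*$. Its parameter $r$ satisfies
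$$r=\frac{1+\sqrt{q_0/h}}{1-\sqrt{q_0/h}}\le\frac75<\sqrt2,$$
so $B<1=A$. The Chebyshev argument in Lemma B.4 needs only that $\Phi$ is bounded and holomorphic in the ellipse. The cells still have mass $\gtrsim1/(K^2n)$. The proof of Theorem 3.1 in the case $A>B$ therefore applies. ∎

## C Proofs in Section 4

We keep $H_\lambda$, $m$, $\lambda=16\varepsilon$, $\tau$ and $f$ from the proof of Theorem 3.2.

**Proof of Theorem 4.1(a).** By Jensen's inequality, the estimator $\Gamma\sum_ip_iz_i$ also has loss at most $\varepsilon$ on all Gaussian instances with $H=H_\lambda$. The instance $\theta\equiv\phi_1$ forces $\sum_i p_i\ne0$, so we may rescale to $\sum_i p_i=1$.

The instances $\theta\equiv\phi_k$ give $|\Gamma_{kk}-1|\le\sqrt{2\varepsilon/\lambda}<1/2$ for every $k$. The variance part of the loss then gives
$$\varepsilon\ge\tfrac12\|p\|^2\operatorname{tr}(H\Gamma H^{-1}\Gamma^\top)\ge m\|p\|^2/8 .$$
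The instance $\theta=f\phi_1$ gives $|\Gamma_{11}\sum_ip_if(q_i)-\tau|\le\tau/2$, so $|\sum_ip_if(q_i)|\ge\tau/3$. By Cauchy–Schwarz and (8), $\|p\|^2\gtrsim\varepsilon^{-B}/(M\ell_\varepsilon)$. Combining the two bounds proves the claim. ∎

**Proof of Theorem 4.1(b).** Take $\theta(q)=s(1-q)\phi_1$. Here $s=1$ in the scarce regime, and $s>0$ is a small constant in the missing regime.

Fix a realization of the recipe's own randomness with conditional loss at most $\varepsilon$. In the first coordinate, every step and every merge is a convex combination. So this coordinate of the output is $\sum_ip_iz_{i,1}$, with $p_i\ge0$ and $\sum_i p_i\le1$. Hence
$$s^2\Big(1-\sum_ip_i+\sum_ip_iq_i\Big)^2+\sum_ip_i^2\le2\varepsilon .$$
In the missing regime, the bracket is at least $q_0$, which is impossible for small $\varepsilon$.

In the scarce regime, both $1-\sum_i p_i$ and $\sum_i p_iq_i$ are at most $\sqrt{2\varepsilon}$. By Markov's inequality, the
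$$n=\lfloor M(6\sqrt\varepsilon)^\kappa\rfloor \tag{9}$$
best samples carry weight at least $1/2$. Thus $1/(4n)\le2\varepsilon$, which gives the bound. ∎

**Proof of Theorem 4.1(c).** Let $\alpha_l$ be the averaging weight of checkpoint $l$. In a flat coordinate of a Gaussian instance, step $t$ receives weight
$$p_t=\sum_{l\ge t}\alpha_l\,\eta_t\lambda\prod_{t<s\le l}(1-\eta_s\lambda).$$
The instance $\theta\equiv\phi_2$ forces
$$\sum_tp_t\ge\tfrac12,\qquad\sum_tp_t^2\le2\varepsilon/m. \tag{10}$$
There are at most $M$ steps, so (10) gives $M\gtrsim\varepsilon^{-1-A}$. We may therefore assume $N\le\varepsilon^{-1/4}$.

Next consider a two-dimensional instance with additive gradient noise of covariance $H$, where
$$H=\operatorname{diag}(1,\lambda),\qquad S(q)=\begin{pmatrix}1&q/2\\q/2&1\end{pmatrix},\qquad\theta(q)=(q,0).$$
Let the defect at step $t$ have mean $2g_t$ and variance $v_t$. Both are constant within a stage, with $0\le g_t\le1/2$ and $v_t\le1/4$. Write the mean iterate as $(x_t,\,y_t/\sqrt\lambda)$. Taking expectations in the SGD update gives
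$$
\begin{aligned}
x_t&=(1-\eta_t)x_{t-1}+\eta_t(2g_t-g_ty_{t-1}),\\
y_t&=\big(1-\eta_t\lambda(1-g_t^2)\big)y_{t-1}+\tfrac12\eta_t\lambda v_t+\lambda g_t(x_t-x_{t-1}).
\end{aligned}
$$
With $D_{t,l}=\prod_{t<s\le l}(1-\eta_s\lambda(1-g_s^2))$, the second recursion unrolls to
$$y_l=\tfrac12\sum_{t\le l}D_{t,l}\,\eta_t\lambda v_t+\lambda\sum_{t\le l}D_{t,l}\,g_t(x_t-x_{t-1}).$$

The first term lies in $[0,1/6]$, because $\sum_tD_{t,l}\,\eta_t\lambda(1-g_t^2)\le1$. Let $X=\max_t|x_t|$. Since $D_{t,l}\in[0,1]$ increases with $t$, summation by parts within each stage bounds the second term by $\lambda NX$ in absolute value. The recursion for $x_t$ then gives $X\le1+\frac12(\frac16+\lambda NX)$. As $\lambda N\le16\varepsilon^{3/4}$, we get $X\le2$ for small $\varepsilon$.

Now use $D_{t,l}\ge\prod_{t<s\le l}(1-\eta_s\lambda)$, together with Jensen's inequality for the loss:
$$\sqrt{2\varepsilon}\ge\sum_l\alpha_ly_l\ge\tfrac12\sum_tp_tv_t-32\varepsilon^{3/4}.$$
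So $\sum_tp_tv_t\le4\sqrt\varepsilon$ for small $\varepsilon$. By (10), the steps with $v_t\le16\sqrt\varepsilon$ carry weight at least $1/4$.

Since $\kappa\ge1$, the supply constraint bounds the density of $\mu_k$ by $\kappa M/n_k$. Its variance is therefore at least $n_k^2/(12\kappa^2M^2)$. Hence only $O(NM\varepsilon^{1/4})$ steps have $v_t\le16\sqrt\varepsilon$. Cauchy–Schwarz and (10) give $1\lesssim NM\varepsilon^{1/4}\cdot\varepsilon/m$, as claimed. ∎

**Proof of Theorem 4.1(d).** Take $n$ from (9). For small $\varepsilon$ we have $1\le n\le M/2$. By the proof of (b), the last $n$ steps carry weight at least $1/2$ in the first coordinate. So the last $n$ checkpoints carry averaging weight at least $1/2$.

On the instance $\theta\equiv\phi_2$, the second coordinate of the output has mean at most $\eta\lambda M$, and this mean must be at least $1/2$. Hence $\eta n\gtrsim\varepsilon^{\kappa/2-1}$, which exceeds $1$ for small $\varepsilon$.

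Now use the Gaussian instance with $H=H_{\lambda'}$ and $\theta\equiv0$, where $\lambda'=1/(\eta n)$. In each flat coordinate, each of the last $n$ checkpoints puts weight $1-(1-1/n)^n\ge1/2$ on its $n$ most recent steps. The output thus puts weight at least $1/4$ on the last $2n$ steps. Its variance gives
$$\varepsilon\gtrsim(\eta n)^A/n\gtrsim\varepsilon^{-A(1-\kappa/2)}/n .$$
Substituting $n\lesssim M\varepsilon^{\kappa/2}$ yields $M\gtrsim\varepsilon^{-1-A-(1-A)\kappa/2}$. ∎
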